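# The Sample Complexity of Learning Deterministic Policies in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods can learn a deterministic policy for a constrained Markov decision process by perturbing its actions or parameters during training and removing the noise at deployment. When the Lagrangian is gradient dominated with exponent $\psi\in[1,2]$ and has a saddle point, the best known last-iterate sample complexity is $\widetilde O(\epsilon^{-4-4/\psi})$. We determine the optimal rate. If an optimal multiplier has norm at most $\Lambda$, our algorithm M-PG needs $\widetilde O(d^2\Lambda^{6-6/\psi}\epsilon^{1-6/\psi})$ trajectories, where $d$ is the dimension of the noise. With no saddle point it needs $\widetilde O(d^2\epsilon^{-5})$. With Slater margin $\xi$, it returns an exactly feasible policy after $\widetilde O(d^2\xi^{-5}\epsilon^{1-6/\psi})$. For $d$ at least polylogarithmic, we prove that no algorithm improves any of the three bounds by more than logarithmic factors. In particular, under the Polyak–Łojasiewicz condition, a single constraint can raise the complexity from $\epsilon^{-2}$ to $\epsilon^{-5}$.

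## 1 Introduction

Controllers obtained by reinforcement learning must often keep several expected costs within given budgets. Constrained Markov Decision Processes (CMDPs; Altman, 1999) model this requirement. In continuous spaces they are commonly solved with policy gradients (PGs), which explore by randomizing either the actions (*action-based*, AB) or the policy parameters (*parameter-based*, PB).

Many applications also require the deployed controller to be *deterministic*. Guarantees for stochastic policies, or for mixtures of iterates, then do not suffice. Rozada et al. (2025) learn a deterministic policy under one constraint from $O(\epsilon^{-18})$ rollouts. Montenegro et al. (2025a) handle several constraints and both kinds of exploration with C-PG, a primal-dual method with a ridge-regularized dual. Assuming a saddle point and weak $\psi$-gradient domination of the Lagrangian, they report $\widetilde O(\epsilon^{-4-4/\psi})$ trajectories. They ask whether the $\epsilon^{-2}$ lower bound for tabular CMDPs (Vaswani et al., 2022) can be reached, and whether the noise can be annealed during training.

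**Original Contribution.** We settle the sample complexity of this problem up to logarithms (Table 1).

- In Section 3, we introduce M-PG and prove its last-iterate convergence. It needs no saddle point and does not know the gradient domination parameters.
- In Section 4, we run M-PG with AB or PB exploration and adaptively annealed noise. For bounded multipliers, the rate improves from $\epsilon^{-8}$ to $\epsilon^{-5}$ at $\psi=1$, and from $\epsilon^{-6}$ to $\epsilon^{-2}$ at $\psi=2$.
- In Section 5, we prove matching lower bounds. The rate $\epsilon^{-2}$ is attainable only at $\psi=2$, and large multipliers erase the whole benefit of $\psi>1$. Exact feasibility costs $\xi^{-5}$, against $\xi^{-2}$ in tabular CMDPs.

| Setting | (Gap, violation) | C-PG | This work | $\psi=1$ | $\psi=2$ |
|---|---|---|---|---|---|
| $\Vert\lambda^*\Vert_1\le\Lambda\lesssim1/\epsilon$ | $(\epsilon,\epsilon)$ | $\epsilon^{-4-4/\psi}$ (fixed $\Lambda$) | $\Lambda^{6-6/\psi}\epsilon^{1-6/\psi}$ | $\epsilon^{-5}$ | $\Lambda^3\epsilon^{-2}$ |
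| Feasibility only | $(\epsilon,\epsilon)$ | not covered | $\epsilon^{-5}$ | $\epsilon^{-5}$ | $\epsilon^{-5}$ |
| Slater margin $\xi$ | $(\epsilon,0)$ | no rate stated | $\xi^{-5}\epsilon^{1-6/\psi}$ | $\xi^{-5}\epsilon^{-5}$ | $\xi^{-5}\epsilon^{-2}$ |

*Table 1: Trajectories needed for deterministic deployment, up to logarithms. Our entries carry a factor $d^2$ and are both upper and lower bounds.*

Section 6 discusses related work. Appendix A contains the proof of the lower bound.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $a^+=\max\{a,0\}$, and $\Pi_X$ for the projection onto a closed convex set $X$. The *slope* of a differentiable function $h$ at $x\in X$ is
$$\operatorname{sl}_Xh(x)=\sup_{x'\in X\setminus\{x\}}\frac{\langle\nabla h(x),x-x'\rangle^+}{\|x-x'\|}.$$
It equals $\|\nabla h(x)\|$ at interior points, vanishes at minimizers over $X$, and is 1-Lipschitz as a function of $\nabla h(x)$. The letter $C$ denotes absolute constants.

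**Constrained Markov Decision Processes.** A CMDP has state space $\mathcal S$, action space $\mathcal A\subseteq\mathbb R^{d_{\mathcal A}}$, horizon $T$ and discount $\gamma$, with $J_{\max}=\sum_{t<T}\gamma^t<\infty$. Its costs are $c_0,\dots,c_U:\mathcal S\times\mathcal A\to[0,1]$, and its thresholds are $b_1,\dots,b_U\in[0,J_{\max}]$. A trajectory $\tau$ has cumulative costs $C_i(\tau)=\sum_{t<T}\gamma^tc_i(s_t,a_t)$. For a deterministic policy $\mu_\theta$ with $\theta\in\mathbb R^{d_\Theta}$, let $J_i(\theta)$ be the expectation of $C_i(\tau)$.

**Action-based and Parameter-based Exploration.** At noise level $\sigma$, AB exploration plays $\mu_\theta(s_t)+e_t$ with independent $e_t\sim\mathcal N(0,\sigma^2I)$. PB exploration draws one $e\sim\mathcal N(0,\sigma^2I)$ per trajectory and plays $\mu_{\theta+e}$. We set $d=d_{\mathcal A}$ for AB and $d=d_\Theta$ for PB.

**Constrained Optimization Problem.** Given a closed convex set $\Theta\subseteq\mathbb R^{d_\Theta}$, we consider
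$$J^*=\inf\{J_0(\theta):\theta\in\Theta,\ J_i(\theta)\le b_i\text{ for }i=1,\dots,U\},$$
and we assume that this problem is feasible. For $\lambda\in\mathbb R^U_{\ge0}$, define
$$\mathcal L(\theta,\lambda)=J_0(\theta)+\sum_{i=1}^U\lambda_i(J_i(\theta)-b_i),\qquad q(\lambda)=\inf_{\theta\in\Theta}\mathcal L(\theta,\lambda),\qquad \operatorname{viol}(\theta)=\max_{i\ge1}(J_i(\theta)-b_i)^+.$$
A point $\theta\in\Theta$ is an *$(\epsilon_1,\epsilon_2)$-solution* if $J_0(\theta)\le J^*+\epsilon_1$ and $\operatorname{viol}(\theta)\le\epsilon_2$. The problem has *Slater margin* $\xi>0$ if some $\theta\in\Theta$ satisfies $J_i(\theta)\le b_i-\xi$ for all $i\ge1$.

## 3 Last-Iterate Global Convergence of M-PG

This section describes M-PG (Section 3.1), states the assumptions (Section 3.2), and bounds the number of iterations (Section 3.3).

### 3.1 Majorized Lagrangian Approach

Fix a radius $R\ge1$ and a tolerance $\rho\ge0$. Let $S=1+R$ and $\mathcal D=\{\lambda\ge0:\|\lambda\|_1\le R\}$. M-PG decreases the exact penalty
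$$F(\theta)=\max_{\lambda\in\mathcal D}\{\mathcal L(\theta,\lambda)-\rho\|\lambda\|_1\}=J_0(\theta)+R\,(\operatorname{viol}(\theta)-\rho)^+.$$
Estimates $(\hat J_i,\hat G_i)_{i=0}^U$ are *$g$-accurate at $\theta$* if, for every $i$,
$$\|\hat G_i-\nabla J_i(\theta)\|\le g,\qquad|\hat J_i-J_i(\theta)|\le g^2/(2L).$$
Here $L$ is the smoothness constant of Assumption 3.1 below.

M-PG starts from any $\theta_0\in\Theta$, with $g_0=\sqrt{LJ_{\max}}$ and $\bar F_0=SJ_{\max}$. At iteration $k$, it obtains $g_k$-accurate estimates at $\theta_k$ and forms
$$\bar J_i(\theta)=\hat J_i+\langle\hat G_i,\theta-\theta_k\rangle+L\|\theta-\theta_k\|^2+\frac{g_k^2}{L},\qquad
\bar{\mathcal L}_k(\theta,\lambda)=\bar J_0(\theta)+\sum_{i=1}^U\lambda_i(\bar J_i(\theta)-b_i-\rho).$$
It then performs four steps.

1. **Dual update.** Choose $\lambda_k\in\arg\max_{\lambda\in\mathcal D}\min_{\theta\in\Theta}\bar{\mathcal L}_k(\theta,\lambda)$.
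2. **Primal update.** Compute the minimizer of $\bar{\mathcal L}_k(\cdot,\lambda_k)$ over $\Theta$ and its value:
$$\theta_k^+=\Pi_\Theta\Big(\theta_k-\frac{\hat G_0+\sum_i\lambda_{k,i}\hat G_i}{2L(1+\|\lambda_k\|_1)}\Big),\qquad\bar F_k^+=\bar{\mathcal L}_k(\theta_k^+,\lambda_k).$$
3. **Acceptance.** If $\bar F_k^+<\bar F_k$, set $(\theta_{k+1},\bar F_{k+1})=(\theta_k^+,\bar F_k^+)$. Otherwise keep $(\theta_k,\bar F_k)$.
4. **Annealing.** The step is *short* if $L\|\theta_k^+-\theta_k\|\le2g_k$, and *long* otherwise. Set $g_{k+1}=g_k/2$ after a short step and $g_{k+1}=g_k$ after a long one.

The dual update is a concave program in $U$ variables and uses no samples. The quadratic majorants come from the moving balls method of Auslender et al. (2010).

### 3.2 Assumptions

**Assumption 3.1 (Smoothness).** Each $J_i$ has an $L$-Lipschitz gradient on $\mathbb R^{d_\Theta}$.

**Assumption 3.2 (Weak $\psi$-Gradient Domination).** There are $\psi\in[1,2]$, $\alpha>0$ and $\beta\ge0$ such that, for all $\theta\in\Theta$ and $\lambda\ge0$,
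$$\big(\operatorname{sl}_\Theta\mathcal L(\cdot,\lambda)(\theta)\big)^\psi\ge\alpha\big(\mathcal L(\theta,\lambda)-q(\lambda)\big)-\beta.$$

We write $\epsilon_{\rm b}=\beta/\alpha$ for the resulting error floor. We assume $\epsilon_{\rm b}\le J_{\max}$, since a larger floor makes the bound on the objective void.

**Remark (The boundary of $\Theta$).** Montenegro et al. (2025a) write Assumption 3.2 with the gradient norm, and their descent argument treats the primal projection as inactive. Our proof uses the assumption only at the pairs $(\theta_k^+,\lambda_k)$, and the gradient norm suffices whenever the projection is inactive.

When the projection is active, the gradient norm does not suffice. Take any smooth objective and a constant constraint, append a coordinate ranging in $[0,1]$, and add this coordinate to the objective. The gradient norm is then at least 1 everywhere, although the problem is an arbitrary nonconvex one. Covering the boundary matters: on $\Theta=\mathbb R^{d_\Theta}$, with $\beta=0$ and $\psi<2$, only constants satisfy both assumptions (Masiha et al., 2026, Theorem 2.1).

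The last assumption is needed only for AB exploration. It is the smoothness in nonstationary policies used by Montenegro et al. (2025a), with the norms made explicit.

**Assumption 3.3 (AB Regularity).** The horizon is finite and $\mathcal A=\mathbb R^{d_{\mathcal A}}$. Each map $\theta\mapsto\mu_\theta(s)$ is continuously differentiable and $L_\mu$-Lipschitz. Consider sequences $h=(h_t)_{t<T}$ of bounded measurable maps $\mathcal S\to\mathcal A$, with norm $\sum_t\sup_s\|h_t(s)\|$. Each expected cost of the nonstationary policy $(\mu_{\theta_0}+h_t)_{t<T}$ has an $L_{\rm ns}$-Lipschitz Fréchet derivative in $h$.

### 3.3 Convergence Analysis

Let $Q=\sup_{\lambda\in\mathcal D}q(\lambda)$. Since $q(0)\ge0$, weak duality gives $0\le Q\le J^*$. Our potential function is
$$\mathcal P(\theta)=F(\theta)-Q-\epsilon_{\rm b}.$$

**Theorem 3.4 (Objective Gap and Constraint Violation).** *Let $\theta\in\Theta$ satisfy $\mathcal P(\theta)\le\epsilon$. Then:*

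- *(a) $J_0(\theta)\le Q+\epsilon+\epsilon_{\rm b}$.*
- *(b) $\operatorname{viol}(\theta)\le\rho+(J_{\max}+\epsilon+\epsilon_{\rm b})/R$.*
- *(c) If $Q=\sup\{q(\lambda):\lambda\ge0,\|\lambda\|_1\le\Lambda\}$ for some $\Lambda<R$, then $\operatorname{viol}(\theta)\le(R\rho+\epsilon+\epsilon_{\rm b})/(R-\Lambda)$.*

*Proof.* Both $J_0(\theta)$ and $J_0(\theta)+R(\operatorname{viol}(\theta)-\rho)$ are at most $F(\theta)\le Q+\epsilon+\epsilon_{\rm b}$. The first bound is (a). The second gives (b), since $J_0\ge0$ and $Q\le J_{\max}$. It also gives (c), since $q(\lambda)\le J_0(\theta)+\Lambda\operatorname{viol}(\theta)$ whenever $\|\lambda\|_1\le\Lambda$. ∎

**Theorem 3.5 (Convergence of $\mathcal P$).** *Let Assumptions 3.1 and 3.2 hold, and suppose that all estimates are accurate. For any $\epsilon\in(0,J_{\max}]$ with $\epsilon\ge\rho$, set*
$$\Gamma=\epsilon+R\rho,\qquad\bar g=\min\Big\{\frac{(\alpha\Gamma/2)^{1/\psi}}{7S},\sqrt{\frac{L\Gamma}{20S}}\Big\},\qquad\kappa=\frac{L\Gamma}{2S\bar g^2}.$$
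*There is an index*
$$K\le2+(1+\kappa)\log(SJ_{\max}/\epsilon)+\log_2(g_0/\bar g)$$
*such that $\mathcal P(\theta_k)\le\epsilon$ for all $k\ge K$, and $g_k>\bar g/2$ for all $k<K$.*

*Proof.* Fix $k$, and write
$$g=g_k,\qquad t=L\|\theta_k^+-\theta_k\|,\qquad s=1+\|\lambda_k\|_1.$$
Let $\Delta_k=\bar F_k-Q-\epsilon_{\rm b}$ and $\Delta_k^+=\bar F_k^+-Q-\epsilon_{\rm b}$. The acceptance rule gives $\Delta_{k+1}=\min\{\Delta_k,\Delta_k^+\}$.

**Part I: majorization.** Let $r=\|\theta-\theta_k\|$. Smoothness and accuracy give
$$|J_i(\theta)-\hat J_i-\langle\hat G_i,\theta-\theta_k\rangle|\le\frac{g^2}{2L}+gr+\frac{Lr^2}2\le\frac{g^2}L+Lr^2.$$
Therefore
$$0\le\bar J_i(\theta)-J_i(\theta)\le2(g^2+L^2r^2)/L.\tag{1}$$
The function $\bar{\mathcal L}_k$ is strongly convex in $\theta$ and affine in $\lambda$, and $\mathcal D$ is compact. By the minimax theorem and uniqueness of the minimizer, $(\theta_k^+,\lambda_k)$ is a saddle point. Hence
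$$\bar F_k^+=\max_{\lambda\in\mathcal D}\bar{\mathcal L}_k(\theta_k^+,\lambda)\ge F(\theta_k^+).$$
Since $\bar F_0\ge F(\theta_0)$, induction gives $\bar F_k\ge F(\theta_k)$, that is, $\mathcal P(\theta_k)\le\Delta_k$.

**Part II: descent.** Strong convexity, followed by (1) at $r=0$, gives
$$\bar F_k^+\le\bar{\mathcal L}_k(\theta_k,\lambda_k)-st^2/L\le\bar F_k+s(2g^2-t^2)/L.\tag{2}$$

**Part III: applying gradient domination.** We have $\|\nabla J_i(\theta_k^+)-\nabla\bar J_i(\theta_k^+)\|\le g+3t$ for every $i$. The slope of $\bar{\mathcal L}_k(\cdot,\lambda_k)$ vanishes at $\theta_k^+$. So the slope of $\mathcal L(\cdot,\lambda_k)$ there is at most $s(g+3t)$.

Put $u=\max\{g,t/2\}$. Assumption 3.2, inequality (1) and $q(\lambda_k)\le Q$ yield
$$\Delta_k^++(s-1)\rho\le\frac{(7su)^\psi}\alpha+\frac{10su^2}L\le\frac{s\Gamma}{2S}\Big[\Big(\frac u{\bar g}\Big)^\psi+\Big(\frac u{\bar g}\Big)^2\Big].\tag{3}$$
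The last step uses the definition of $\bar g$ and $(s/S)^\psi\le s/S$.

Suppose that $\Delta_k^+>\epsilon$. Since $\rho\le\epsilon$, the ratio $(\epsilon+(s-1)\rho)/s$ is nonincreasing in $s$, so it is at least $\Gamma/S$. The left side of (3) thus exceeds $s\Gamma/S$. It follows that
$$u>\bar g\qquad\text{and}\qquad\Delta_k^+\le\frac{s\Gamma}S\Big(\frac u{\bar g}\Big)^2.$$
If the step is short, then $g=u>\bar g$. If it is long, then $u=t/2>g$, and (2) gives
$$\Delta_k-\Delta_k^+\ge2su^2/L\ge\Delta_k^+/\kappa.$$

**Part IV: counting iterations.** The sequence $\Delta_k$ is nonincreasing, and $\Delta_0\le SJ_{\max}$. The iterations with $\Delta_{k+1}>\epsilon$ form an initial segment, and Part III applies to each of them.

Each long step in this segment divides $\Delta_k$ by at least $1+1/\kappa$. There are therefore at most $(1+\kappa)\log(SJ_{\max}/\epsilon)$ of them. Each short step halves a value $g_k>\bar g$. Since $\Gamma\le S\epsilon$ implies $\bar g\le g_0$, there are at most $1+\log_2(g_0/\bar g)$ short steps, and $g_k$ stays above $\bar g/2$. Take $K$ to be the length of the segment plus one. ∎

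The term $(s-1)\rho$ in (3) determines the dependence on the multiplier. A large multiplier amplifies the estimation error, but it also certifies a proportionally larger Lagrangian gap.

## 4 Deterministic Policy Deployment of M-PG

We first build accurate estimates from noisy rollouts (Section 4.1), and then count trajectories (Section 4.2).

### 4.1 Action-based and Parameter-based Estimators

A trajectory collected at noise level $\sigma$ gives the usual likelihood-ratio estimators (Sehnke et al., 2010; Williams, 1992):
$$G_i^{\rm PB}=\frac{C_i(\tau)}{\sigma^2}\,e,\qquad G_i^{\rm AB}=\frac{C_i(\tau)}{\sigma^2}\sum_{t<T}\nabla_\theta\mu_\theta(s_t)^\top e_t.$$
Set $(B,V)=(L\sqrt d,\ d)$ for PB, and $(B,V)=(L_{\rm ns}L_\mu T^2\sqrt d,\ TL_\mu^2d)$ for AB. Let $Z=J_{\max}^2(L^2+B^2V)$, which is of order $d^2$ in both cases.

**Lemma 4.1 (Accurate Estimates).** *Let Assumption 3.1 hold, together with Assumption 3.3 for AB. For $g\le g_0$ and $\delta'\in(0,1)$, estimates that are $g$-accurate with probability at least $1-\delta'$ can be computed from $CZg^{-4}\log(4(U+1)/\delta')$ trajectories.*

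*Proof.* We first show that
$$\|\mathbb EG_i-\nabla J_i(\theta)\|\le B\sigma,\qquad\mathbb E\|G_i\|^2\le J_{\max}^2V/\sigma^2.$$
The second bound follows from $C_i\le J_{\max}$ and, for AB, from the orthogonality of martingale differences. For PB, Gaussian integration by parts gives $\mathbb EG_i=\mathbb E\nabla J_i(\theta+e)$, which proves the first bound.

For AB, $\mathbb EG_i$ is the gradient of the expected cost $J_i^\sigma$ of the noisy policy. Fix the noise sequence $e=(e_t)$. By Assumption 3.3, the cost of $\mu_\theta+e$ minus the cost of $\mu_\theta$ is Lipschitz in $\theta$ with constant $L_{\rm ns}TL_\mu\sum_t\|e_t\|$. Averaging over $e$ shows that $J_i^\sigma-J_i$ is $B\sigma$-Lipschitz, as required.

Now take $\sigma=g/(2B)$ and use the median-of-means rule of Nemirovski and Yudin (1983). Collect $\lceil8\log(2(U+1)/\delta')\rceil$ batches, each of size $\lceil144J_{\max}^2V/(\sigma g)^2\rceil$. By Chebyshev's inequality, each batch mean is within $g/6$ of $\mathbb EG_i$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-\delta'/2$, this holds for more than half of the batches, for every $i$.

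Let $\hat G_i$ be a batch mean lying within $g/3$ of more than half of the batch means. On the event above, one exists and it is within $g/2$ of $\mathbb EG_i$. It is therefore within $g$ of $\nabla J_i(\theta)$.

Finally, let $\hat J_i$ average $C_i$ over $\lceil2L^2J_{\max}^2g^{-4}\log(4(U+1)/\delta')\rceil$ rollouts of $\mu_\theta$. By Hoeffding's inequality, all errors are at most $g^2/(2L)$ with probability at least $1-\delta'/2$. ∎

M-PG uses these estimates with $\delta'=\delta/((k+1)(k+2))$ at iteration $k$. Its noise level $\sigma_k=g_k/(2B)$ is thus halved after every short step.

### 4.2 Convergence Analysis

Below, $\widetilde O$ hides $L,\alpha,J_{\max}$ and, for AB, $T,L_\mu,L_{\rm ns}$. It also hides logarithms of all parameters, including $U$ and $1/\delta$.

**Theorem 4.2 (Sample Complexity for Deterministic Deployment).** *Let Assumptions 3.1 and 3.2 hold, together with Assumption 3.3 for AB. Let $\epsilon\in(0,J_{\max}]$. In each case below, with probability at least $1-\delta$, the stated guarantee holds for every iterate that M-PG holds after $n$ or more trajectories.*

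*(i) **Bounded multiplier.** Suppose that $q$ has a maximizer with $\|\lambda^*\|_1\le\Lambda$, where $\Lambda\ge1$. With $R=2\Lambda$ and $\rho=\epsilon/3$, the iterates are $(\epsilon+\epsilon_{\rm b},\epsilon+\epsilon_{\rm b})$-solutions for*
$$n=\widetilde O\big(d^2\Lambda^{6-6/\psi}\epsilon^{1-6/\psi}\big).$$

*(ii) **Feasibility only.** With $R=4J_{\max}/\epsilon$ and $\rho=\epsilon/4$, the iterates are $(\epsilon+\epsilon_{\rm b},\epsilon)$-solutions for*
$$n=\widetilde O\big(d^2\epsilon^{-5}\big).$$

*(iii) **Exact feasibility.** Suppose that the Slater margin is $\xi$ and that $\epsilon\ge6\epsilon_{\rm b}$. Run M-PG with $R=4J_{\max}/\xi$, $\rho=0$, and thresholds lowered by $\eta=\epsilon\xi/(6J_{\max})$. The iterates are $(\epsilon,0)$-solutions of the original problem for*
$$n=\widetilde O\big(d^2\xi^{-5}\epsilon^{1-6/\psi}\big).$$

*Proof.* By a union bound, all estimates are accurate with probability at least $1-\delta$. Apply Theorem 3.5 with a target $\epsilon'\ge\rho$, and let $\Gamma=\epsilon'+R\rho$. Since $\kappa\ge10$, Lemma 4.1 shows that $\mathcal P\le\epsilon'$ holds after
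$$\widetilde O\big(\kappa Z\bar g^{-4}\big)=\widetilde O\Big(ZL\alpha^{-6/\psi}S^5\Gamma^{1-6/\psi}+\frac{ZS^2}{L^2\Gamma^2}\Big)=\widetilde O\big(d^2S^5\Gamma^{1-6/\psi}\big)\tag{4}$$
trajectories. For the last equality, note that $\Gamma\le SJ_{\max}$ implies $S\Gamma^{1-2/\psi}\ge J_{\max}^{1-2/\psi}$, so the first term dominates up to constants.

(i) Take $\epsilon'=\epsilon/3$, so that $\Gamma=S\epsilon/3$. Apply (4) and parts (a) and (c) of Theorem 3.4.

(ii) Take $\epsilon'=\epsilon/4$, so that $\Gamma\ge J_{\max}$. Apply (4) and parts (a) and (b).

(iii) Take $\epsilon'=\Gamma=\epsilon/6$. Lowering the thresholds preserves Assumption 3.2. Since $\eta\le\xi/2$, the new thresholds are nonnegative and the new problem has margin $\xi/2$. Its dual function therefore satisfies
$$q(\lambda)+\eta\|\lambda\|_1\le J_{\max}-\|\lambda\|_1\xi/2,$$
which is negative for $\|\lambda\|_1>R/2$. So part (c) applies with $\Lambda=R/2$.

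The lowered constraints are then violated by at most $2(\epsilon'+\epsilon_{\rm b})/R\le\eta$, so the original constraints hold. Part (a) gives $J_0(\theta_k)\le J^*+R\eta+\epsilon/3=J^*+\epsilon$. ∎

A saddle point provides a maximizer of $q$, so case (i) is the setting of C-PG. Since costs are bounded, taking $\delta$ of order $\epsilon/J_{\max}$ gives guarantees in expectation. With exact values and gradients and fixed $\Lambda$, Theorem 3.5 gives $\widetilde O(\epsilon^{1-2/\psi})$ iterations, against $\widetilde O(\epsilon^{-2/\psi})$ for C-PG. In case (ii), the violation has no error floor even when $\beta>0$.

## 5 Lower Bounds for Deterministic Deployment

A *learner with budget $n$* interacts with the CMDP for $n$ episodes and then outputs some $\hat\theta\in\Theta$. It may choose its actions by any adaptive randomized rule. This includes AB and PB methods, as well as actor-critic and model-based ones.

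**Theorem 5.1 (Lower Bound).** *There are absolute constants $c_0,C_0,L>0$ with the following property. Let $\psi\in[1,2]$, $\Lambda\ge16$, $\Gamma\in(0,1]$ and $d\ge C_0\log^2(\Lambda/\Gamma)$. There is a finite family of CMDPs with $T=2$, $U=1$ and $d_\Theta=d_{\mathcal A}=d$, all sharing $\Theta$, $\mu_\theta$ and $J_0$, such that:*

- *(a) Each member satisfies Assumptions 3.1–3.3 with $\alpha=10^{-5}$, $\beta=0$, $L_{\rm ns}=L$ and $L_\mu=1$. Its functions $J_0,J_1$ are $L$-Lipschitz.*
- *(b) Each member has a saddle point with $\lambda^*=3\Lambda/8$, and has Slater margin $1/(4\Lambda)$.*
- *(c) For every learner with budget*
$$n\le c_0\,\frac{d^2\Lambda^5\Gamma^{1-6/\psi}}{\log^{11}(\Lambda/\Gamma)},$$
*there is a member on which $\mathcal L(\hat\theta,\lambda^*)-J^*\ge\Gamma/64$ with probability at least $2/3$.*

*Proof sketch (the full proof is in Appendix A).* The constraint hides a chain of about $\Lambda\Gamma^{1-2/\psi}$ random directions, which must be found in order. They are arranged in a search tree, so that logarithmically many blocks of coordinates hold them all. A constant fraction of them are signalled with amplitude only about $\Gamma^{2/\psi}/\Lambda^2$. Each of these takes about $d^2\Lambda^4\Gamma^{-4/\psi}$ episodes to find.

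The difficulty specific to constraints is that gradient domination must hold for *every* $\lambda$. For $\psi>1$, multiplying a hard function by a small $\lambda$ destroys its domination constant. We add a known coordinate that switches the hidden part off around the minimizers of all Lagrangians with small $\lambda$.

**Corollary 5.2 (Optimality of Theorem 4.2).** *Let $\epsilon\le2^{-10}$. Up to logarithmic factors, success with probability above $1/3$ requires:*

- *(i) $d^2\Lambda^{6-6/\psi}\epsilon^{1-6/\psi}$ episodes for an $(\epsilon,\epsilon)$-solution, when $\|\lambda^*\|_1\le\Lambda$ and $16\le\Lambda\le1/(64\epsilon)$;*
- *(ii) $d^2\epsilon^{-5}$ episodes for an $(\epsilon,\epsilon)$-solution, when the multiplier is unrestricted;*
- *(iii) $d^2\xi^{-5}\epsilon^{1-6/\psi}$ episodes for an $(\epsilon,0)$-solution, when the Slater margin is $\xi\le1/64$.*

*Here $d\ge C_0\log^2(1/\epsilon)$ in (i) and (ii), and $d\ge C_0\log^2(1/(\xi\epsilon))$ in (iii).*

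*Proof.* An $(\epsilon_1,\epsilon_2)$-solution satisfies $\mathcal L(\theta,\lambda^*)-J^*\le\epsilon_1+\lambda^*\epsilon_2$. For (i), take $\Gamma=64\Lambda\epsilon$ and note that $\epsilon+3\Lambda\epsilon/8<\Gamma/64$. For (ii), also take $\Lambda=1/(64\epsilon)$. For (iii), take $\Lambda=1/(4\xi)$ and $\Gamma=128\epsilon$. ∎

## 6 Related Work

**Learning Deterministic Policies.** The train-then-deploy analysis is due to Montenegro et al. (2024). Without constraints, Montenegro et al. (2025b) obtain $\widetilde O(\epsilon^{-5})$ under gradient domination, with a prescribed noise schedule. The closest work is Montenegro et al. (2025a), whose setting we adopt. Their bound contains a term of order $\sigma/\omega$, where $\omega$ is the dual regularization. Making it $O(\epsilon)$ requires $\sigma=O(\epsilon^2)$ and gives $\widetilde O(\epsilon^{-6-4/\psi})$. Table 1 uses the better rate that they report.

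**Last-Iterate Guarantees under Constraints.** Mondal and Aggarwal (2026) obtain $\widetilde O(\epsilon^{-4})$ for complete Fisher-nondegenerate policy classes. Lu et al. (2026) treat tabular and log-linear policies. Both concern stochastic policies over finite action sets. With exact oracles, Fatkhullin et al. (2025) obtain $\widetilde O(\epsilon^{-1})$ under hidden convexity, using shifted constraints. The distinction between relaxed and exact feasibility follows Vaswani et al. (2022).

**Algorithmic Ingredients.** Exact penalties and constraint tightening are classical. Bolte and Pauwels (2016) and Xu et al. (2026) analyze moving balls methods under Kurdyka–Łojasiewicz conditions. Refining a model when the step becomes short is standard in derivative-free optimization (Conn et al., 2009). Akhavan et al. (2023) give unconstrained rates from noisy function values, including under the Polyak–Łojasiewicz condition. Our addition is the multiplier-dependent estimate (3), which leads to the optimal exponents of $\Lambda$ and $\xi$.

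**Lower Bounds.** We borrow chains of hidden directions from Carmon et al. (2020) and Arjevani et al. (2023). Yue et al. (2023) and Masiha et al. (2026) adapt such chains to gradient domination. Hierarchical hard instances in fixed dimension appear in arXiv:2612.42959. These works concern unconstrained problems with gradient oracles. The factor $d^2$ comes from a coordinate-flipping argument as in Shamir (2013).

## 7 Conclusion

We determined, up to logarithms, how the cost of learning a deterministic policy in a gradient-dominated CMDP depends on the accuracy, the dimension, the multiplier and the Slater margin. One PG method with annealed noise attains all three rates.

The lower bounds require polylogarithmic dimension and hold $L$, $\alpha$ and $T$ fixed. The optimal dependence on these three quantities is not addressed. The feasibility guarantee concerns the deployed policy and does not cover exploratory rollouts. We have not evaluated M-PG numerically.

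## Appendix A: Omitted Proofs

### A.1 A Long Chain in Few Dimensions

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. In any dimension, let $\chi(z)=\zeta(\|z\|^2)z$. This map is the identity on the unit ball and has norm at most 2. Its first two derivatives are bounded by absolute constants.

**Lemma A.1.** *Let $H,m\ge1$ be integers, let $a\ge1$, and set $N=2^{H+1}-2$. There are a compact convex set $X\subset\mathbb R^{2Hm}$ and maps $z_1,\dots,z_N:\mathbb R^{2Hm}\to\mathbb R^m$ with $\|z_k\|\le2$, with the following property. For any unit vectors $v_1,\dots,v_N$, put $p_k(x)=\langle v_k,z_k(x)\rangle$. Then there is a smooth $f:\mathbb R^{2Hm}\to[0,1]$ such that:*

- *(a) $\|\nabla f\|^2+\|\nabla^2f\|\le CH^32^Ha^2$ everywhere.*
- *(b) $\operatorname{sl}_Xf\ge af$ on $X$. In particular, $\min_Xf=0$.*
- *(c) If $p_{N/2}(x)\le1/4$, then $f(x)\ge1/2$.*
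- *(d) For each $k$, there is a fixed $[0,1]$-valued function $f^{(k)}$ of $(p_1,\dots,p_k)\in[-2,2]^k$ that equals $f$ whenever $p_{k'}\le1/4$ for all $k'\ge k$. For $2^{H-1}$ indices $k\le N/2$, called weak, $f^{(k)}$ is $2^{-H-2}$-Lipschitz in $p_k$.*

*Proof.* **Part I: the tree.** Let $\mathcal T_0$ be the empty binary tree. The tree $\mathcal T_j$ has a root of *type* $(j,1)$, whose right child has type $(j,2)$. Both nodes have *level* $j$, and each has a copy of $\mathcal T_{j-1}$ as its left subtree. The right subtree of the second node is empty.

Number the nodes of $\mathcal T_H$ by $1,\dots,N$ in symmetric order (left subtree, node, right subtree). The root is $N/2$. Give a node $k$ of level $j$ the weight $W_k=2^{j/2}$. Since $\mathcal T_j$ has $2^{j-i+1}$ nodes of level $i$, its total weight lies between $\sqrt2\cdot2^j$ and $5\cdot2^j$.

For $p\in[-2,2]^N$, define
$$D=4\sum_{k=1}^NW_k,\qquad\ell_k=W_k(2-p_k)+4\sum_{k<k'\le N}W_{k'},\qquad\ell_{N+1}=0.$$
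These *payoffs* satisfy $D\ge\ell_1\ge\dots\ge\ell_{N+1}$.

**Part II: a random search.** Fix smooth monotone functions $A_\pm:\mathbb R\to[0,1]$ as follows. The function $A_-$ equals 1 below $1/4$ and 0 above $1/2$. The function $A_+$ equals 0 below $1/2$ and 1 above $3/4$.

Start a walk at the root. At node $k$, it moves left with probability $A_-(p_k)$ and right with probability $A_+(p_k)$. Otherwise it stops, with *outcome* $k$. The $N+1$ empty subtrees correspond to the gaps in the ordering. If the walk enters the gap just before $k$, its outcome is $k$. The last gap has outcome $N+1$.

Let $\pi_k$ be the probability of outcome $k$, and set $\Phi(p)=\sum_k\pi_k\ell_k$. Let $r_k$ be the probability of visiting $k$. Let $\Phi_k^-$ and $\Phi_k^+$ be the expected payoffs after a left and a right move at $k$. Let $o_k$ be the probability of outcome $k$ after a left move at $k$.

Outcome $k$ requires a visit to $k$. Evaluating $A_\pm$ at $p_k$, we therefore have $\pi_k=r_k(1-A_--A_++A_-o_k)$ and $\partial_k\Phi=r_k\Psi_k$, where
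$$\Psi_k=A_-'\,(\Phi_k^--\ell_k)+A_+'\,(\Phi_k^+-\ell_k)-W_k(1-A_--A_++A_-o_k).$$
Since $\Phi_k^-\ge\ell_k\ge\Phi_k^+$ and $A_-'\le0\le A_+'$, we get
$$\partial_k\Phi\le-W_k\pi_k.\tag{5}$$

**Part III: derivative bounds.** Let $k$ have level $j$. Its subtree is a final segment of a copy of $\mathcal T_j$. The index $k^+$ following that copy is an ancestor of level $j+1$, or is $N+1$. After a visit to $k$, the outcome lies in the subtree of $k$ or equals $k^+$. The corresponding payoffs differ by at most
$$4\big(5\cdot2^j+2^{(j+1)/2}\big)\le24W_k^2.$$
Hence $|\Psi_k|+|\partial_k\Psi_k|\le CW_k^2$.

The probability $r_k$ depends only on the strict ancestors of $k$. Let $k'$ be one of them. Then $|\partial_{k'}r_k|\le C$ and $W_{k'}\ge W_k\ge1$. Moreover, $\Psi_k$ depends on $p_{k'}$ only when $k'=k^+$, through the payoff $\ell_{k'}$. So $|\partial_{k'}\Psi_k|\le CW_{k'}$. Altogether,
$$|\partial_k\Phi|\le CW_k^2,\qquad|\partial_{k'}\partial_k\Phi|\le CW_kW_{k'}\quad\text{if $k'$ is $k$ or an ancestor of $k$}.\tag{6}$$

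Call $k$ *live* if $r_k>0$. Since $A_-A_+=0$, the live nodes lie on one path from the root. They thus have distinct types, and there are at most $2H$ of them. If $k$ is not live, then $\nabla r_k=0$, because $r_k$ is smooth and nonnegative on $\mathbb R^N$. In that case $\partial_k\Phi$ and its gradient both vanish.

**Part IV: the function.** Split $x\in\mathbb R^{2Hm}$ into one block of dimension $m$ per type. Let $x_{[k]}$ be the block of the type of $k$. Set
$$p_k=\langle v_k,\chi(x_{[k]}/W_k)\rangle,\qquad f_0(x)=\Phi(p),\qquad X_0=\{x:\|x_{[k]}\|\le W_k\text{ for all }k\}.$$
We have $\|\nabla p_k\|\le C/W_k$ and $\|\nabla^2p_k\|\le C/W_k^2$. Only live nodes contribute to the first two derivatives of $f_0$, and they use distinct blocks. So (6) gives $\|\nabla f_0\|^2\le C2^H$. It also bounds each of the $2H\times2H$ blocks of the Hessian by $C$, so $\|\nabla^2f_0\|\le CH$.

Now let $x\in X_0$ with $f_0(x)>0$. Some live node $k$ has $\pi_k\ge f_0(x)/(2HD)$. In particular $A_+(p_k)<1$, so $p_k<3/4$.

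Move the block $x_{[k]}$ along the segment towards $W_kv_k$. This segment stays in $X_0$ and has length at most $2W_k$. Along it, $p_k$ increases at rate $1-p_k\ge1/4$. No other live node uses this block, so (5) gives
$$\operatorname{sl}_{X_0}f_0(x)\ge\pi_k/8\ge f_0(x)/(16HD).$$
Put $\varsigma=1/(16HDa)$ and rescale:
$$X=\varsigma X_0,\qquad f(x)=f_0(x/\varsigma)/D,\qquad z_k(x)=\chi\big(x_{[k]}/(\varsigma W_k)\big).$$
Since $D\le20\cdot2^H$, this proves (a) and (b).

**Part V: the chain property.** If $p_{N/2}\le1/4$, the walk moves left at the root. Then $\Phi\ge\ell_{N/2}\ge D/2$, which proves (c).

For (d), force the walk to move left at every node $k'\ge k$. Let $f^{(k)}$ be its expected payoff divided by $D$. An outcome $k'>k$ would require a stop at $k'$ or a right move at $k'-1$, and both are excluded. So $f^{(k)}$ depends only on $p_1,\dots,p_k$, and it depends on $p_k$ only through $\ell_k$. It equals $f$ when $p_{k'}\le1/4$ for all $k'\ge k$.

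The weak indices are the $2^{H-1}$ nodes of level 1 among $1,\dots,N/2$. For these, $W_k/D\le2^{-H-2}$. ∎

### A.2 The Cost of Finding One Direction

Let $v$ be uniform on $\{\pm m^{-1/2}\}^m$. For any fixed $z$ with $\|z\|\le2$, Hoeffding's inequality gives
$$\Pr(\langle v,z\rangle>1/4)\le e^{-m/128}.\tag{7}$$

**Lemma A.2.** *For $t=1,\dots,M$, let $Y_t$ be conditionally Bernoulli with mean $\varphi_t(\langle v,z_t\rangle)$. Here $\|z_t\|\le2$, the function $\varphi_t:[-2,2]\to[1/4,3/4]$ is $\iota$-Lipschitz, and $(z_t,\varphi_t)$ is determined by $Y_1,\dots,Y_{t-1}$. If $M\le e^{m/256}$, then*
$$\Pr\big(\exists t\le M:\langle v,z_t\rangle>1/4\big)\le\frac{256}m\Big(\frac{86M\iota^2}m+\log2\Big).$$

*Proof.* Let $P_v$ be the law of $Y=(Y_1,\dots,Y_M)$ given $v$. Let $v^{\oplus i}$ be $v$ with coordinate $i$ flipped. Independence of the coordinates and convexity of relative entropy give
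$$I(v;Y)\le\sum_iI(v_i;Y\mid v_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(P_v\Vert P_{v^{\oplus i}}).$$
For means in $[1/4,3/4]$, the Bernoulli relative entropy is at most $16/3$ times the squared difference of the means. A flip changes the $t$-th mean by at most $2\iota|z_{t,i}|/\sqrt m$. The chain rule therefore gives $I(v;Y)\le86M\iota^2/m$.

Let $P$ be the probability in the statement. Under the product of the marginals of $v$ and $Y$, the same event has probability at most $Me^{-m/128}\le e^{-m/256}$, by (7). The data processing inequality gives $I(v;Y)\ge Pm/256-\log2$. ∎

### A.3 Proof of Theorem 5.1

**Part I: the instances.** Set
$$a=\Gamma^{1/\psi-1}\ge1,\qquad K_0=\frac{\Lambda}{\Gamma a^2}=\Lambda\Gamma^{1-2/\psi}\in[16,\Lambda/\Gamma].$$
Let $H\ge1$ be the largest integer with $H^32^H\le K_0$, and let $m=\lfloor(d-1)/(2H)\rfloor$. The family is indexed by $v_1,\dots,v_N\in\{\pm m^{-1/2}\}^m$. Take $f$ and $X$ from Lemma A.1.

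Write $\theta=(x,y)$ and $\Theta=X\times[0,1]$, padded to dimension $d$ with coordinates on which nothing depends. With $\bar y=\chi(y)$, define
$$\phi(y)=16\big((\tfrac12-y)^+\big)^2,\qquad w=\big(f(x)-\tfrac14-\phi(\bar y)\big)^+,$$
$$J_0=\frac{\bar y^2}4,\qquad J_1=\frac12+\frac{3/4-\bar y+\Gamma w^2}\Lambda,\qquad b_1=\frac12.\tag{8}$$
Everywhere, $w\in[0,3/4]$, $J_0\in[0,1]$ and $J_1\in[1/4,3/4]$.

The following CMDP realizes (8). Its states are $s_\circ,0,1$, its action space is $\mathbb R^d$, and it has $T=2$, $\gamma=1$ and $\mu_\theta(s)=\theta$. At the initial state $s_\circ$, action $\theta$ incurs costs $(J_0(\theta),0)$. It leads to state 1 with probability $J_1(\theta)$, and to state 0 otherwise. At a state $s\in\{0,1\}$, the costs are $(0,s)$. An episode therefore amounts to one *query* $\theta\in\mathbb R^d$, answered by a Bernoulli variable with mean $J_1(\theta)$.

By Lemma A.1(a), the gradient of $w^2$ has Lipschitz constant at most $CH^32^Ha^2\le C\Lambda/\Gamma$. Its norm is at most $C\sqrt{\Lambda/\Gamma}$. Hence $J_0$ and $J_1$ are Lipschitz and smooth with an absolute constant $L$. Only the first action matters, so Assumption 3.3 holds with $L_{\rm ns}=L$ and $L_\mu=1$.

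**Part II: gradient domination for every multiplier.** Fix $\lambda\ge0$, and put $\nu=2\lambda/\Lambda$. On $\Theta$,
$$2\mathcal L(\theta,\lambda)=h(y)+\nu\Gamma w^2,\qquad h(y)=\frac{y^2}2+\nu\Big(\frac34-y\Big).$$
At a zero $x^*\in X$ of $f$, we have $w=0$ for every $y$. Thus $2q(\lambda)=\min_{[0,1]}h$.

Let $\mathsf s$ be the slope of $2\mathcal L(\cdot,\lambda)$ at $\theta$, and let $\mathsf s_h=\operatorname{sl}_{[0,1]}h(y)$. If $w>0$, then $f>1/4$. Moving only $x$ and using Lemma A.1(b), we obtain in all cases
$$\mathsf s\ge\tfrac12\nu\Gamma aw=\tfrac12\nu\Gamma^{1/\psi}w.\tag{9}$$
Since $|\phi'|\le16$ on $[0,1]$, the $y$-derivative of $2\mathcal L$ differs from $h'$ by at most $32\nu\Gamma w\le64\mathsf s$. Moving only $y$ then gives $\mathsf s_h\le65\mathsf s$. Strong convexity of $h$ gives
$$h(y)-\min_{[0,1]}h\le\min\{\mathsf s_h,\mathsf s_h^2\}\le\mathsf s_h^\psi.$$

It remains to bound $\nu\Gamma w^2$ when $w>0$.

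- If $\nu\ge1/8$, then (9) gives $\nu\Gamma w^2\le32\mathsf s^\psi$.
- If $\nu<1/8$, note that $w>0$ forces $\phi(y)<1$, so $y>1/4$. Then $\mathsf s_h\ge y-\nu\ge1/8$, and $\nu\Gamma w^2\le1/8\le8\mathsf s_h^\psi$.

Altogether, $2(\mathcal L-q)\le(9\cdot65^2+32)\mathsf s^\psi$. Since $\mathsf s$ is twice the slope of $\mathcal L$, Assumption 3.2 holds with $\alpha=10^{-5}$ and $\beta=0$. This completes (a).

**Part III: the saddle point.** The point $(x^*,3/4)$ meets the constraint with equality. It minimizes $\mathcal L(\cdot,\lambda^*)$ for $\lambda^*=3\Lambda/8$, so the pair is a saddle point. The point $(x^*,1)$ has margin $1/(4\Lambda)$. This proves (b).

On $\Theta$, we have
$$\mathcal L(\theta,\lambda^*)-J^*=\tfrac14(y-\tfrac34)^2+\tfrac38\Gamma w^2.$$
If $f(x)\ge1/2$, then either $y<1/2$ or $w\ge1/4$. In both cases the right side is at least $\Gamma/64$. By Lemma A.1(c), it suffices to show that the output has $p_{N/2}\le1/4$ with probability at least $2/3$.

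**Part IV: a simulated interaction.** Draw the $v_k$ independently and uniformly, and condition on the learner's random seed. Treat its output as query number $n+1$, repeated forever afterwards. Set
$$\iota=\frac{\Gamma}{\Lambda2^H},\qquad M=\Big\lceil\frac{m^2}{10^6\iota^2}\Big\rceil,\qquad\Upsilon=\log(\Lambda/\Gamma).$$
We have $H\le2\Upsilon$, $1/\iota\le e^{2\Upsilon}$ and $m\ge d/(8\Upsilon)\ge C_0\Upsilon/8$. For $C_0$ large enough, it follows that
$$m\ge2500,\qquad24\cdot4^HM\le e^{m/256}.\tag{10}$$
Suppose that $n<2^{H-2}M$.

We simulate the interaction in phases $k=1,\dots,N/2$. In phase $k$, examine the pending query.

- If it has $p_k>1/4$, the phase ends and the same query passes to phase $k+1$.
- Otherwise, answer it with the mean obtained from (8) by replacing $f$ with $f^{(k)}$, and take the next query.

The simulation halts if phase $N/2$ ends. In both the real and the simulated interaction, generate the $t$-th answer by comparing its mean with the same independent uniform variable. The simulation before phase $k$ does not depend on $v_k,\dots,v_N$.

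Call a weak phase *fast* if it starts and then ends after fewer than $M$ answers. Conditionally on the history at its start, $v_k$ is uniform. The mean of each answer is $\iota$-Lipschitz in $p_k$, by Lemma A.1(d). Imagine continuing this phase for $M$ queries while ignoring the test. If the phase is fast, one of these queries has $p_k>1/4$. By Lemma A.2 and (10), this has probability at most
$$256\cdot172\cdot10^{-6}+\frac{256\log2}{m}\le\frac18.$$
By Markov's inequality, with probability at least $3/4$, at most half of the $2^{H-1}$ weak phases are fast. On that event, completing all phases takes at least $2^{H-2}M>n$ answers. So query $n+1$ is answered in some phase $k\le N/2$.

**Part V: comparison with the real interaction.** Fix $t\le n+1$ and $k'\le N$. The event that query $t$ is answered in a phase $k<k'$, together with the query on that event, is independent of $v_{k'}$. By (7) and (10), the probability that some such query has $p_{k'}>1/4$ is at most
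$$(n+1)Ne^{-m/128}\le1/12.$$
Hence, with probability at least $2/3$, each of the first $n+1$ queries is answered in a phase $k\le N/2$ and satisfies $p_{k'}\le1/4$ for all $k'\ge k$. By Lemma A.1(d), the two interactions then coincide, and the output has $p_{N/2}\le1/4$. Averaging over the seed and the directions gives a member of the family on which this has probability at least $2/3$.

Finally, maximality of $H$ gives $2^H>K_0/(2(H+1)^3)$. Therefore
$$2^{H-2}M\ge\frac{m^28^H\Lambda^2}{4\cdot10^6\,\Gamma^2}>c_0\,\frac{d^2\Lambda^5\Gamma^{1-6/\psi}}{\Upsilon^{11}}$$
for a small absolute constant $c_0$. This proves (c). ∎
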